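# Admissible step sizes in wide-neighborhood predictor-corrector interior-point methods for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study which step sizes keep a predictor-corrector method for semidefinite optimization in the Ai-Zhang wide neighborhood $\mathcal N(\tau,\beta)$. In linear optimization the admissible predictor steps form an interval. We show that for the Nesterov-Todd (NT) predictor they can have any finite number of gaps, at prescribed positions. These gaps obey a law. If $\beta\le 2/3$ and the predictor line starts in $\mathcal N(\tau,\beta/2)$, first leaves $\mathcal N(\tau,\beta)$ at the step $\bar\alpha_p$ and is inside again at $\hat\alpha$, then $\bar\alpha_p\hat\alpha\ge\frac12\beta^{1/2}n^{-1/4}$. For fixed $\tau$ and $\hat\alpha$ bounded away from one, this is sharp up to a constant. It fails for the Helmberg-Kojima-Monteiro predictor. If the corrector's step along the negative part is at most $n^{-1/2}$, stopping at the first exit can cost $\Omega(n^{1/4})$ iterations for a reduction that one admissible step achieves. For the corrector step, we prove that the sections of $\mathcal N(\tau,\beta)$ at constant duality gap are convex for all problems if and only if $\beta\le2\sqrt2/3$.

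**Keywords** Semidefinite optimization · Wide neighborhood · Predictor-corrector methods · Step size · Weak majorization

**Mathematics Subject Classification** 90C22, 90C51, 15A42

## 1 Introduction

Semidefinite optimization (SDO) deals with linear objectives over affine sections of the cone of positive semidefinite matrices. Interior-point methods (IPMs) were carried over from linear optimization (LO) to SDO by Nesterov and Nemirovskii [15] and Alizadeh [2]. The most common primal-dual search directions are the Nesterov-Todd (NT) direction [16] and the Helmberg-Kojima-Monteiro (H.K.M.) directions [5,8].

The predictor-corrector scheme of Mizuno, Todd and Ye [12] alternates between two neighborhoods of the central path. Ai and Zhang [1] found a wide neighborhood $\mathcal N(\tau,\beta)$ in which the $\mathcal O(\sqrt nL)$ iteration bound is attainable. Li and Terlaky [10] and Feng and Fang [4] extended their approach to SDO. Building on the LO method of [17], Kheirfam and Osmanpour [7] proposed an algorithm whose predictor always uses the NT direction, while its corrector may use any commutative scaling. Their predictor is governed by the largest $\bar\alpha_p$ such that *every* step in $[0,\bar\alpha_p]$ stays in the neighborhood. Their corrector calls for a pair of step sizes that leads back to a smaller neighborhood.

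This paper is motivated by those two step-size problems. Can a step beyond $\bar\alpha_p$ be admissible, and how much can be lost by ignoring it? Does it matter that the predictor is the NT direction? Is the search for the corrector step sizes a convex problem? As far as we know, these questions have not been considered. The usual analyses replace the product of the trial matrices by its symmetric part, for which the admissible predictor steps do form an interval. Yamashita and Yang [19] recently used such a symmetrized acceptance test and noted that it can be conservative. Our results concern the neighborhood itself.

- The admissible NT steps can have any finite number of prescribed gaps, even with one constraint (Theorem 3).
- For $\beta\le2/3$ and a start in $\mathcal N(\tau,\beta/2)$, an admissible NT step $\hat\alpha>\bar\alpha_p$ satisfies $\bar\alpha_p\hat\alpha\ge\frac12\beta^{1/2}n^{-1/4}$ (Theorem 1). Hence the longest admissible step is at most $2\beta^{-1/2}n^{1/4}\bar\alpha_p$, whereas the known estimate of $\bar\alpha_p$ [7, Lemma 2] gives only the factor $\mathcal O(\sqrt{n/(\tau\beta)})$. The exponent $1/4$ is optimal (Theorem 4), and the product bound is false for the H.K.M. predictor (Proposition 4).
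- For correctors with the short negative-part step used in [7], the loss of order $n^{1/4}$ can occur in the number of iterations (Theorem 5).
- The sections of $\mathcal N(\tau,\beta)$ at constant duality gap are convex for all problems exactly when $\beta\le2\sqrt2/3$ (Theorem 2). In that range the corrector search reduces to convex problems, up to a tolerance in $\tau$ (Proposition 3).

Our starting point is Uhlmann's theorem [18] that the sum of the $k$ smallest square roots of the eigenvalues of $XS$ is concave in $(X,S)$. Related variational principles are known for symplectic eigenvalues [3,6] and for definite pencils [9]. In LO, the concavity of $\sqrt{x_is_i}$ underlies Nesterov's parabolic target space [14]. The main new tool is Proposition 1: along the line $(V+tD,V-tD)$, Uhlmann's sums are concave not only in $t$ but in $t^2$.

The rest of the paper is arranged as follows. Section 2 describes the wide neighborhood by a concave function. Section 3 recalls the search directions and gives a procedure for the longest predictor step. Section 4 analyzes the two steps. Section 5 constructs the extremal examples, and Sect. 6 concludes.

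## 2 SDO problem, the wide neighborhood and its gauge

Let $C,A_1,\dots,A_m$ belong to the space $\mathcal S^n$ of real symmetric matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. We consider the pair

$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

Let $\mathcal F^0$ be the set of feasible $z=(X,y,S)$ with $X,S\succ0$. The normalized duality gap $\mu(z)=\mathrm{Tr}(XS)/n=(\mathrm{Tr}(CX)-b^Ty)/n$ is affine on $\mathcal F^0$. Throughout, $\tau,\beta\in(0,1)$, and $R^+$ and $R^-=R-R^+$ are the positive and negative parts of $R\in\mathcal S^n$.

Let $w(X,S)$ be the vector of the square roots of the eigenvalues of $XS$, in increasing order. Put

$$u(z)=\frac{w(X,S)}{\sqrt{\tau\mu(z)}},\qquad g(x)=\big((1-x^2)^+\big)^2,\qquad G(u)=\sum_{i=1}^ng(u_i),$$

and $\Omega_\beta=\{u\in\mathbb R^n_{++}:G(u)\le\beta^2\}$. The wide neighborhood is

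$$\mathcal N(\tau,\beta)=\big\{z\in\mathcal F^0:\|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_F\le\tau\beta\mu\big\}=\{z\in\mathcal F^0:u(z)\in\Omega_\beta\}.$$

For every $\beta$ it contains $\mathcal N_\infty^-(1-\tau)=\{z\in\mathcal F^0:u(z)\ge e\}$, where $e$ is the all-one vector.

The NT scaling matrix is the matrix $W\succ0$ with $WXW=S$. The matrix $V=W^{1/2}XW^{1/2}=W^{-1/2}SW^{-1/2}$ has the eigenvalues $w(X,S)$. We write $f_k(u)$ for the sum of the $k$ smallest entries of a vector $u$.

**Lemma 1** (Uhlmann) *For $X,S\succ0$ and $1\le k\le n$,*

$$f_k(w(X,S))=\min\Big\{\tfrac12\mathrm{Tr}(Y^TXY+Z^TSZ):\ Y,Z\in\mathbb R^{n\times k},\ Y^TZ+Z^TY=2I\Big\}.$$

*In particular, $f_k(w(X,S))$ is concave in $(X,S)$.*

*Proof* By [18, Theorem 2], the left-hand side is the infimum of $\frac12\mathrm{Tr}(AX+BS)$ over positive semidefinite $A,B$ of rank $k$ with $ABA=A$ and $BAB=B$. Taking $A=YY^T$ and $B=ZZ^T$ proves "$\le$" when $Y^TZ=I$.

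In general, $J=Y^TZ$ is $I$ plus a skew-symmetric matrix, so $\|J^{-1}\|\le1$. Replacing $Z$ by $ZJ^{-1}$ then gives $Y^TZ=I$ and does not increase the objective. Equality holds for $Y=W^{1/2}E$ and $Z=W^{-1/2}E$, where the columns of $E$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $V$. □

The function $g$ is convex on $[1/\sqrt3,\infty)$ and strictly concave on $[0,1/\sqrt3]$. Thus $\Omega_\beta$ is clearly convex for $\beta\le2/3$. In fact it remains convex up to $\beta^*:=2\sqrt2/3$.

**Lemma 2** *If $\beta\le\beta^*$, then $\Omega_\beta$ is convex.*

*Proof* Adding a small positive multiple of $e$ moves a point of $\Omega_{\beta^*}$ into some $\Omega_\beta$ with $\beta<\beta^*$. By continuity, we may therefore assume $\beta<\beta^*$.

Suppose that $G>\beta^2$ somewhere on a segment with endpoints in $\Omega_\beta$. Translate the segment by $\sigma e$, $0\le\sigma\le1$. The endpoints stay in $\Omega_\beta$, and the maximum of $G$ on the segment decreases continuously to $0$. So we may assume that this maximum lies in $(\beta^2,8/9)$.

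Let $p$ be the direction of the segment and $x$ the first maximizer, which is not an endpoint. Let $\mathcal J$ be the set of coordinates that are smaller than $1$ just before $x$, and put $d_i=1-x_i^2\in[0,1)$ for $i\in\mathcal J$. Not all $p_i$, $i\in\mathcal J$, vanish, since otherwise $G$ would be constant just before $x$. The function $G$ is $C^1$, and just before $x$ it is a polynomial along the segment. Maximality therefore gives

$$\sum_{i\in\mathcal J}x_id_ip_i=0,\qquad\sum_{i\in\mathcal J}(2-3d_i)p_i^2\le0.\tag{1}$$

Hence some $d_i$, say $d_1=a$, is at least $2/3$. Put $b=(\sum_{i\in\mathcal J\setminus\{1\}}d_i^2)^{1/2}$. Then $a^2+b^2<8/9$, so $b<2/3$.

Let $r=\sum_{i\in\mathcal J\setminus\{1\}}(2-3d_i)p_i^2$. If $r$ were zero, the first relation in (1) would force $p_i=0$ on all of $\mathcal J$. So $r>0$. Write $h(d)=d^2-d^3$. Since $(1-d)/(2-3d)$ increases on $[0,2/3)$, (1) and the Cauchy-Schwarz inequality give

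$$h(a)p_1^2\le r\sum_{i\in\mathcal J\setminus\{1\}}\frac{(1-d_i)d_i^2}{2-3d_i}\le\frac{h(b)}{2-3b}\,r,\qquad r\le(3a-2)p_1^2.$$

Thus $(2-3b)h(a)\le(3a-2)h(b)$.

On the other hand, $2/3\le a+b<4/3$. This implies $0\le3a-2<2-3b$ and $(a+b)-\frac12(a+b)^2\ge\frac49$, whence

$$h(a)-h(b)=(a-b)\Big[(a+b)-\tfrac12(a+b)^2-\tfrac12(a^2+b^2)\Big]>0.$$

As $h(b)\ge0$, this is a contradiction. □

Define the *gauge*

$$\psi(w)=\max\{r>0:w/r\in\Omega_\beta\},\qquad\Psi(X,S)=\psi(w(X,S)).$$

Then

$$\mathcal N(\tau,\beta)=\big\{z\in\mathcal F^0:\Psi(X,S)\ge\sqrt{\tau\mu(z)}\big\}.\tag{2}$$

The number $\Psi(X,S)$ is the unique root $r$ of $\|(I-r^{-2}X^{1/2}SX^{1/2})^+\|_F^2=\beta^2$. By the implicit function theorem, $\Psi$ is continuously differentiable.

**Lemma 3** *Let $\beta\le\beta^*$ and $\theta\in[0,1]$, and let all vectors below be positive.*

*(i) If $u'\in\Omega_\beta$ and $f_k(u)\ge f_k(u')$ for all $k$, then $u\in\Omega_\beta$.*

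*(ii) If $f_k(w)\ge(1-\theta)f_k(w^0)+\theta f_k(w^1)$ for all $k$, then $\psi(w)\ge(1-\theta)\psi(w^0)+\theta\psi(w^1)$. In particular, $\Psi$ is concave.*

*Proof* Under the hypothesis of (i), $u$ is componentwise at least a convex combination of permutations of $u'$ [11, Chaps. 2 and 5]. The set $\Omega_\beta$ is convex, invariant under permutations, and closed under increasing a coordinate. This proves (i).

For (ii), order $w^0$ and $w^1$ increasingly and put $r=(1-\theta)\psi(w^0)+\theta\psi(w^1)$. The vector $u'=((1-\theta)w^0+\theta w^1)/r$ is a convex combination of $w^0/\psi(w^0)$ and $w^1/\psi(w^1)$, so it lies in $\Omega_\beta$. By (i), $w/r\in\Omega_\beta$. The concavity of $\Psi$ now follows from Lemma 1. □

## 3 Search directions and step sizes

Let $H_P(M)=\frac12(PMP^{-1}+(PMP^{-1})^T)$. The choice $P=W^{1/2}$ gives the NT direction, and $P=S^{1/2}$ and $P=X^{-1/2}$ give the H.K.M. directions. For these choices and any right-hand side $B\in\mathcal S^n$, the system

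$$\mathrm{Tr}(A_i\Delta X)=0\ \ (i=1,\dots,m),\qquad\sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad H_P(X\Delta S+\Delta XS)=B\tag{3}$$

has a unique solution [13].

The predictor direction $\Delta z^p$ at $z\in\mathcal N(\tau,\beta)$ corresponds to $B=-H_P(XS)$. Unless stated otherwise, it uses the NT scaling. With $z(\alpha)=z+\alpha\Delta z^p$ we have $\mu(z(\alpha))=(1-\alpha)\mu$, where $\mu=\mu(z)$. We define the set of *admissible steps* and the *first exit* by

$$\mathcal A=\{\alpha\in[0,1):z(\alpha)\in\mathcal N(\tau,\beta)\},\qquad\bar\alpha_p=\sup\{\alpha:[0,\alpha]\subseteq\mathcal A\}.$$

After a predictor step $\alpha_p$, the corrector step of [7] adds to $z(\alpha_p)$ the solution of (3) at that point with

$$B=\alpha_1(R^--\alpha_pQ)+\alpha_2R^+,\qquad R=\tau\mu I-H_P(XS),\qquad(\alpha_1,\alpha_2)\in[0,1]^2.\tag{4}$$

Here $X$, $S$ and $\mu$ refer to $z(\alpha_p)$, and $Q=H_{P'}(\Delta X^p\Delta S^p)$. We allow $P'$ to be the scaling matrix of either step. We also allow $Q=0$, which gives the Ai-Zhang direction.

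In the NT scaling, the predictor equation becomes $\Delta\widetilde X+\Delta\widetilde S=-V$. Put $D=\Delta\widetilde X-\Delta\widetilde S$ and

$$t=\frac{\alpha}{2-\alpha},\qquad s=t^2,\qquad\rho=\sqrt{1-s}=\frac{\sqrt{1-\alpha}}{1-\alpha/2}.$$

The scaled matrices of $z(\alpha)$ are $(1-\alpha/2)(V+tD)$ and $(1-\alpha/2)(V-tD)$. Consequently,

$$u(z(\alpha))=\frac{w(V+tD,V-tD)}{\rho\sqrt{\tau\mu}}.\tag{5}$$

The parameter $s$ increases with $\alpha$, and

$$\frac{\alpha^2}4\le s\le\alpha^2,\qquad\frac s{1-s}=\frac{\alpha^2}{4(1-\alpha)}.\tag{6}$$

If $V$ and $D$ commute, as they do in LO, then the squared entries of $u(z(\alpha))$ are, up to order, affine functions of $s/(1-s)$. Hence $G(u(z(\alpha)))$ is convex in this parameter, and $\mathcal A$ is an interval.

In general this fails, so bisection may miss the longest admissible step. Put $\phi(s)=\Psi(V+\sqrt sD,V-\sqrt sD)$. By (2) and (5), a step with $z(\alpha)\in\mathcal F^0$ is admissible if and only if $\phi(s)\ge\sqrt{\tau\mu(1-s)}$. The following procedure uses this description.

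---

**Algorithm 1:** *Longest admissible predictor step*

**Input:** $z\in\mathcal N(\tau,\beta)$ with $\beta\le\beta^*$; a trial value $s_0\in(0,1)$ with $V\pm\sqrt{s_0}D\succ0$.

For $j=0,1,\dots$:

1. If $\phi(s_j)\ge\sqrt{\tau\mu(1-s_j)}$, then stop.
2. Let $s_{j+1}$ be the largest $s\in[0,s_j]$ with $\phi(s_j)+\phi'(s_j)(s-s_j)\ge\sqrt{\tau\mu(1-s)}$. It is found by solving a quadratic equation.

---

## 4 Analysis of the step sizes

We treat the predictor and the corrector in turn.

### 4.1 Analysis of the predictor step

**Proposition 1** *Let $V,D\in\mathcal S^n$ and $t_0>0$ satisfy $V\pm t_0D\succ0$. For every $k$, the function*

$$s\mapsto f_k\big(w(V+\sqrt sD,\,V-\sqrt sD)\big)$$

*is concave and nonincreasing on $[0,t_0^2]$.*

*Proof* Let $t=\sqrt s$. In Lemma 1, substitute $Y=U_1+U_2$ and $Z=U_1-U_2$. The constraint becomes $U_1^TU_1-U_2^TU_2=I$, and the objective becomes

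$$\mathrm{Tr}(U_1^TVU_1+U_2^TVU_2+2tU_1^TDU_2).$$

Both are unchanged when $U_1$ and $U_2$ are multiplied on the right by the same orthogonal matrix. So we may assume that $U_2^TU_2$, and hence $U_1^TU_1$, is diagonal. The columns of $U_1$ and $U_2$ are then $p_i\cosh\vartheta_i$ and $q_i\sinh\vartheta_i$, where $(p_i)$ and $(q_i)$ are two orthonormal systems of $k$ vectors. For the zero columns of $U_2$, we complete the system $(q_i)$ arbitrarily. Conversely, any two such systems and any real $\vartheta_i$ satisfy the constraint.

With $a_i=p_i^TVp_i$, $b_i=q_i^TVq_i$ and $c_i=p_i^TDq_i$, the objective equals

$$\sum_{i=1}^k\Big[\frac{a_i-b_i}2+\frac{a_i+b_i}2\cosh2\vartheta_i+tc_i\sinh2\vartheta_i\Big].$$

Moreover,

$$2(a_i+b_i)\pm4tc_i=(p_i\pm q_i)^T(V+tD)(p_i\pm q_i)+(p_i\mp q_i)^T(V-tD)(p_i\mp q_i)>0.$$

We can therefore minimize over each $\vartheta_i$, and we obtain

$$f_k\big(w(V+tD,V-tD)\big)=\min_{(p_i),(q_i)}\ \sum_{i=1}^k\bigg[\frac{a_i-b_i}2+\sqrt{\Big(\frac{a_i+b_i}2\Big)^2-sc_i^2}\ \bigg].$$

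The set over which the minimum is taken does not depend on $s$, and every summand is concave and nonincreasing in $s$. □

**Proposition 2** *The sequence $(s_j)$ of Algorithm 1 decreases and either stops at, or converges to, the largest value $s\le s_0$ that corresponds to an admissible step.*

*Proof* By Proposition 1 and Lemma 3 (ii), $\phi$ is concave and nonincreasing. Its tangents therefore lie above it. Since $s=0$ is admissible, $s_{j+1}$ exists, and no value in $(s_{j+1},s_j]$ is admissible.

If the algorithm does not stop, then $s_j-s_{j+1}\to0$, while $\phi'(s_0)\le\phi'(s_j)\le0$. Passing to the limit in the inequality that defines $s_{j+1}$ shows that $\lim s_j$ is admissible. □

**Lemma 4** *Let $\beta\le2/3$, $z\in\mathcal N(\tau,\beta/2)$ and $\hat\alpha\in\mathcal A$. Then every $\alpha\in(0,\hat\alpha)$ with*

$$\frac{\alpha^2\hat\alpha^2}{1-\alpha}\le\frac{3\beta}{2\sqrt n}\tag{7}$$

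*belongs to $\mathcal A$.*

*Proof* The point $z(\alpha)$ lies in $\mathcal F^0$ by convexity. Let $\hat s$ and $\hat\rho$ correspond to $\hat\alpha$, and put

$$\theta=\frac s{\hat s},\qquad\xi=\frac{1-\theta+\theta\hat\rho}{\rho},\qquad\eta=\frac{\theta\hat\rho}{1-\theta+\theta\hat\rho}\le\theta,\qquad u'=(1-\eta)u(z)+\eta\,u(z(\hat\alpha)).$$

Proposition 1 and (5) give $f_k(u(z(\alpha))/\xi)\ge f_k(u')$ for all $k$.

Since $\beta\le2/3$, all entries of $u(z)$ and $u(z(\hat\alpha))$ lie in $[1/\sqrt3,\infty)$, where $g$ is convex. Hence

$$G(u')\le(1-\eta)\frac{\beta^2}4+\eta\beta^2\le\beta^2\Big(1-\frac34(1-\theta)\Big)\le\beta^2\Big(1-\frac38(1-\theta)\Big)^2.$$

Lemma 3 (i), applied with the radius $\beta(1-\frac38(1-\theta))$, shows that $G(u(z(\alpha))/\xi)$ obeys the same bound.

Next, $\rho^2=1-\theta+\theta\hat\rho^2$ and $1-\hat\rho\le\hat s$. Therefore

$$0\le1-\xi^2=\frac{\theta(1-\theta)(1-\hat\rho)^2}{1-s}\le(1-\theta)\frac{s\hat s}{1-s}.$$

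From $(1-\xi^2x^2)^+\le(1-\xi^2)+(1-x^2)^+$ and the triangle inequality, we conclude that

$$\sqrt{G(u(z(\alpha)))}\le\beta+(1-\theta)\Big(\sqrt n\,\frac{s\hat s}{1-s}-\frac{3\beta}8\Big).$$

By (6) and (7), the last bracket is not positive. □

We can now state the main result on the predictor step.

**Theorem 1** *Let $\beta\le2/3$ and $z\in\mathcal N(\tau,\beta/2)$. If $\hat\alpha>\bar\alpha_p$ is an admissible step of the NT predictor, then*

$$\bar\alpha_p\,\hat\alpha\ge\tfrac12\,\beta^{1/2}n^{-1/4}.\tag{8}$$

*Consequently, $\sup\mathcal A\le2\beta^{-1/2}n^{1/4}\bar\alpha_p$, and $\mathcal A\cap[0,\,2^{-1/2}\beta^{1/4}n^{-1/8}]$ is an interval.*

*Proof* There are inadmissible steps in $[\bar\alpha_p,\hat\alpha)$ arbitrarily close to $\bar\alpha_p$. By Lemma 4,

$$\bar\alpha_p^2\hat\alpha^2\ge\tfrac32(1-\bar\alpha_p)\beta n^{-1/2}.$$

This gives (8) if $\bar\alpha_p\le2/3$. Otherwise $\bar\alpha_p\hat\alpha>\frac49>\frac12\sqrt{2/3}$, and (8) holds again. The two consequences follow from (8), using $\hat\alpha<1$ and $\bar\alpha_p<\hat\alpha$ respectively. □

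### 4.2 Analysis of the corrector step

The corrected point and its duality gap are affine in $(\alpha_1,\alpha_2)$. The step sizes that produce a given gap therefore form a convex set, in general a segment. The next theorem shows that, for $\beta\le\beta^*$, those that also lead into the neighborhood form a convex subset of it.

**Theorem 2** *Let $n\ge3$ and $\tau,\beta\in(0,1)$. The sections $\{z\in\mathcal N(\tau,\beta):\mu(z)=\mu_0\}$ are convex for all SDO problems of order $n$ and all $\mu_0>0$ if and only if $\beta\le2\sqrt2/3$.*

*Proof* If $\beta\le\beta^*$, convexity follows from (2) and Lemma 3 (ii).

Let $\beta>\beta^*$. The solution $a$ of $2g(a)=\beta^2$ satisfies $0<a<1/\sqrt3$, so $g$ is strictly concave near $a$. Hence $g(a+\epsilon)+g(a-\epsilon)<\beta^2$ for a small $\epsilon>0$. After decreasing $a$ slightly, we have $0<\epsilon<a<1/\sqrt3$ and

$$g(a+\epsilon)+g(a-\epsilon)<\beta^2<2g(a).$$

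Put $\kappa=\sqrt{3-2\tau a^2}$, and for $\theta\in[-1,1]$ let

$$X_\theta=\mathrm{diag}\big(\sqrt\tau(a+\theta\epsilon),\ \sqrt\tau(a-\theta\epsilon),\ \kappa+\sqrt{2\tau}\,\theta\epsilon,\ 1,\dots,1\big),$$

$$S_\theta=\mathrm{diag}\big(\sqrt\tau(a+\theta\epsilon),\ \sqrt\tau(a-\theta\epsilon),\ \kappa-\sqrt{2\tau}\,\theta\epsilon,\ 1,\dots,1\big).$$

Then $\mathrm{Tr}((X_1-X_0)(S_1-S_0))=0$. So the points $z_\theta=(X_\theta,-\theta,S_\theta)$ are strictly feasible for the data $m=1$, $A_1=S_1-S_0$, $b_1=\mathrm{Tr}(A_1X_0)$ and $C=S_0$. They all have $\mu=1$. The third diagonal entry of $X_\theta S_\theta$ exceeds $1$, so $G(u(z_\theta))=g(a+\theta\epsilon)+g(a-\theta\epsilon)$. Thus $z_{\pm1}$ lie in the neighborhood and their midpoint $z_0$ does not. □

The neighborhood as a whole is not convex in general, but a few convex sets approximate it.

**Proposition 3** *Let $\beta\le\beta^*$, $0<\eta<1$ and $0<\mu_1<\mu_2$. For $j=1,\dots,\lceil\log(\mu_2/\mu_1)/(4\sqrt\eta)\rceil$, put $\sigma_j=\mu_1\exp((4j-2)\sqrt\eta)$ and*

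$$\mathcal K_j=\Big\{z\in\mathcal F^0:\ \Psi(X,S)\ge\sqrt{(1-\eta)\tau}\ \frac{\mu(z)+\sigma_j}{2\sqrt{\sigma_j}}\Big\}.$$

*The sets $\mathcal K_j$ are convex, and*

$$\{z\in\mathcal N(\tau,\beta):\mu_1\le\mu(z)\le\mu_2\}\subseteq\bigcup_j\mathcal K_j\subseteq\mathcal N((1-\eta)\tau,\beta).$$

*Proof* Convexity holds because $\Psi$ is concave and $\mu$ is affine. We have

$$\frac{\mu+\sigma_j}{2\sqrt{\sigma_j}}=\sqrt\mu\,\cosh\Big(\frac12\log\frac\mu{\sigma_j}\Big).$$

Together with (2), this gives the second inclusion. If $\mu\in[\mu_1,\mu_2]$, then $|\log(\mu/\sigma_j)|\le2\sqrt\eta$ for some $j$. The first inclusion now follows from $(1-\eta)\cosh^2\sqrt\eta\le1$. □

Thus the global search over $(\alpha_1,\alpha_2)$, or over any convex family of trial points, reduces to minimizing the affine function $\mu$ over each $\mathcal K_j$. The only relaxation is the relative tolerance $\eta$ in $\tau$.

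## 5 Extremal examples

All examples in this section have one constraint. They are built from $2\times2$ blocks by means of the following two lemmas.

**Lemma 5** *Let $\omega\in(0,1)$. Let $V_0\succ0$ be diagonal of order $n_0$, and let $D_0,D_0'\in\mathcal S^{n_0}$ have the same diagonal, with $D_0'$ not diagonal. Put $T=\mathrm{Tr}(V_0^2)$ and $E=T-\mathrm{Tr}(D_0D_0')$, and let $M$ be an integer with*

$$M>\frac\tau{1-\tau}\Big(T+\frac{|E|}{1-\omega}\Big).$$

*One can append $M$ diagonal entries to $V_0,D_0,D_0'$, the same ones for $D_0$ and $D_0'$, so that the resulting matrices $V,D,D'$ have the following properties.*

*(i) There is an SDO problem with $m=1$ for which $z=(V,0,V)\in\mathcal F^0$ and $\tau\mu(z)=1$, and for which $\Delta z=(\frac12(D-V),-1,-\frac12(D'+V))$ satisfies the first two equations of (3).*

*(ii) $u(z+\alpha\Delta z)=w(V+tD,V-tD')/\rho$ whenever $z+\alpha\Delta z\in\mathcal F^0$. For $0\le\alpha\le\omega$, the appended entries of $V+tD$ and $V-tD'$ are positive and contribute entries larger than $1$ to this vector.*

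*The same holds for the direct sum of any number of copies of $V,D,D'$. If $D_0=D_0'$, then $\Delta z$ is the NT predictor direction.*

*Proof* Put $\nu=((n_0+M)/\tau-T)/M$, so that $\nu>1+|E|/((1-\omega)M)$. Append $M$ entries $\sqrt\nu$ to $V_0$, and $M$ entries $\sqrt{\nu+E/M}$ to $D_0$ and $D_0'$. Then

$$\mathrm{Tr}(DD')=\mathrm{Tr}(V^2)=\frac{n_0+M}\tau,\qquad\mathrm{Tr}(VD)=\mathrm{Tr}(VD').$$

Hence $\tau\mu(z)=1$, $\mathrm{Tr}(\Delta X\Delta S)=0$ and $\mu(z+\alpha\Delta z)=(1-\alpha)\mu(z)$. The data $A_1=\Delta S\ne0$, $b_1=\mathrm{Tr}(A_1V)$ and $C=V$ give (i).

The formula in (ii) follows as in (5). Each appended entry contributes the square root of $\nu-\frac s{1-s}\frac EM$, which exceeds $1$ by (6). The two factors $\sqrt\nu\pm t\sqrt{\nu+E/M}$ have a positive product and a positive sum, so they are positive.

Taking copies preserves all these relations. If $D_0=D_0'$, then $\Delta X+\Delta S=-V$, which is the NT predictor equation at $z$, where $W=I$. □

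**Lemma 6** *Let $0<\gamma\le1$ and $0<\rho_2<\rho_1\le1$. Define $d,v>0$ by*

$$d^2=\gamma^2+\frac\gamma{\rho_1+\rho_2},\qquad v(v+1)=d^2+\frac{\gamma\rho_1\rho_2}{\rho_1+\rho_2},$$

*and put*

$$V_0=\begin{pmatrix}v&0\\0&v+1\end{pmatrix},\qquad D_0=\begin{pmatrix}0&d\\d&0\end{pmatrix}.$$

*For $0\le t<1$ we have $V_0\pm tD_0\succ0$, and $(w_1,w_2)=w(V_0+tD_0,V_0-tD_0)$ satisfies $w_2=w_1+1$ and*

$$(w_1-\gamma\rho)(w_1+\gamma\rho+1)=\frac{\gamma(\rho-\rho_1)(\rho-\rho_2)}{\rho_1+\rho_2}.\tag{9}$$

*Proof* Both matrices have the determinant $v(v+1)-sd^2>0$, and this number equals $w_1w_2$. The trace of their product is $w_1^2+w_2^2=v^2+(v+1)^2-2sd^2$. Hence $(w_2-w_1)^2=1$ and $w_1(w_1+1)=v(v+1)-(1-\rho^2)d^2$. Subtracting $\gamma\rho(\gamma\rho+1)$ gives (9). □

Note that $w_2/\rho>1$. So the larger eigenvalue of such a block never contributes to $G$.

**Theorem 3** *Let $\tau,\beta\in(0,1)$ and $0<a_1<a_1'<a_2<a_2'<\dots<a_k<a_k'<\omega<1$. There are an SDO problem with $m=1$ and a point $z\in\mathcal N_\infty^-(1-\tau)$ whose NT predictor satisfies*

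$$\mathcal A\cap[0,\omega]=[0,\omega]\setminus\bigcup_{j=1}^k(a_j,a_j').$$

*Proof* For each $j$, take the block of Lemma 6 in which $\rho_1$ and $\rho_2$ correspond to the steps $a_j$ and $a_j'$. Let $x_j(\alpha)=w_1/\rho$ for this block. By (9), $x_j(\alpha)<\gamma$ exactly on $(a_j,a_j')$, and $x_j(\alpha)>\gamma$ outside $[a_j,a_j']$.

Choose disjoint open intervals $I_j$ with $[a_j,a_j']\subset I_j\subset(0,\omega)$. For $\gamma=1$ we have $x_j>1$ on the compact set $[0,\omega]\setminus I_j$. By continuity, the same holds for $\gamma^2=1-\beta/\sqrt N$ when the integer $N$ is large.

Take $N$ copies of each block with this $\gamma$, and apply Lemma 5 to their direct sum. For $\alpha\in[0,\omega]$ outside all $I_j$, and in particular for $\alpha=0$, we have $u(z(\alpha))\ge e$. For $\alpha\in I_j$ we have

$$\sqrt{G(u(z(\alpha)))}=\sqrt N\,\big(1-x_j(\alpha)^2\big)^+,$$

which exceeds $\beta$ if and only if $x_j(\alpha)<\gamma$. □

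Next we show that (8) is sharp over the whole range of $\hat\alpha$ from order $n^{-1/8}$ to a constant.

**Theorem 4** *Let $\tau,\beta,\omega\in(0,1)$. There is an integer $K=K(\tau,\omega)$ with the following property. For all integers $N\ge1$ and all $\hat\alpha$ with $7\beta^{1/4}N^{-1/8}\le\hat\alpha\le\omega$, there are an SDO problem of order $n=KN$ with $m=1$ and a point $z\in\mathcal N_\infty^-(1-\tau)$ whose NT predictor satisfies*

$$z(\hat\alpha)\in\mathcal N_\infty^-(1-\tau),\qquad\bar\alpha_p<\hat\alpha,\qquad\bar\alpha_p\,\hat\alpha\le28\,\beta^{1/2}N^{-1/4}.$$

*Proof* Take $\gamma=\rho_1=1$ and $\rho_2=\hat\rho$ in Lemma 6. Then $v=1$ and $3/2<d^2<2$. So $T=5$ and $|E|\le2$ in Lemma 5, and $M$ can be chosen to depend only on $\tau$ and $\omega$. Put $K=M+2$, and take $N$ copies of the resulting matrices of order $K$.

By (9), $w_1/\rho=1$ at $\alpha=0$ and at $\alpha=\hat\alpha$. Hence $z$ and $z(\hat\alpha)$ lie in $\mathcal N_\infty^-(1-\tau)$. For $0\le s\le\hat s$, (9) gives $w_1\le\rho\le1$ and

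$$1-\frac{w_1^2}{\rho^2}\ge\rho-w_1\ge\frac{(1-\rho)(\rho-\hat\rho)}6\ge\frac{s(\hat s-s)}{24}.\tag{10}$$

Therefore every $s$ with $48\beta/(\sqrt N\hat s)<s\le\hat s/2$ is inadmissible. Such values exist, because $\hat s^2\ge\hat\alpha^4/16>96\beta/\sqrt N$. Thus $\bar\alpha_p<\hat\alpha$, and (6) gives $\bar\alpha_p^2\hat\alpha^2\le768\beta/\sqrt N$. □

The same example shows that the loss is not confined to one iteration. The step sizes $\alpha_2\le1/2$ and $\alpha_1=\alpha_2\sqrt{\tau\beta/(2n)}$ of [7] satisfy the assumptions of the next theorem.

**Theorem 5** *Let $\tau,\beta,\varepsilon\in(0,1)$. There are constants $K$ and $c>0$, depending only on $\tau,\beta,\varepsilon$, such that for $n=KN$ and all large $N$ there are an SDO problem with $m=1$ and a point $z^0\in\mathcal N_\infty^-(1-\tau)$ with the following properties.*

*(i) One admissible NT predictor step from $z^0$ reduces the duality gap to $\varepsilon\mu(z^0)$.*

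*(ii) Consider any run from $z^0$ that stays in $\mathcal N(\tau,\beta)$ and alternates NT predictor steps $0\le\alpha_p\le\bar\alpha_p$ with corrector steps (4), where $P\in\{W^{1/2},S^{1/2},X^{-1/2}\}$, $0\le\alpha_1\le n^{-1/2}$ and $0\le\alpha_2\le1$. Then $\mu>\varepsilon\mu(z^0)$ throughout the first $\lfloor cn^{1/4}\rfloor$ iterations.*

*Proof* Take the example of Theorem 4 with $\hat\alpha=\omega=1-\varepsilon$. This gives (i).

The data and $z^0$ consist of $N$ equal blocks of order $K$. Since the solution of (3) is unique, so do all iterates, and the directions can be computed in the problem formed by one block. Let $\zeta^j$ be the $j$th iterate in that problem, and let $\alpha^{(j)}$ be the predictor step taken there. Put $\ell(\zeta)=\lambda_{\min}(XS)/(\tau\mu)$, so that $\ell(\zeta^0)=1$. For a point of $\mathcal N(\tau,\beta)$ with $N$ equal blocks $\zeta$, we have, in each block,

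$$\ell(\zeta)\ge1-\beta N^{-1/2},\qquad\|R^+\|_F\le\tau\beta\mu N^{-1/2}.\tag{11}$$

All constants below are independent of $N$.

At $\zeta^0$ the smallest eigenvalue of $XS$ is simple. Hence $F(\zeta,\alpha)=\ell(\zeta+\alpha\Delta\zeta^p)$ is smooth near $(\zeta^0,0)$. By (5), $F$ is an even function of $t$, so $\partial_\alpha F(\zeta,0)=0$. By (10), $\partial^2_\alpha F(\zeta^0,0)<0$. Let $B_r$ be the closed ball of radius $r$ about $\zeta^0$ in the affine feasible set. Taylor's formula gives $r,\alpha_0,c_1>0$ such that

$$F(\zeta,\alpha)\le\ell(\zeta)-c_1\alpha^2\qquad(\zeta\in B_r,\ 0\le\alpha\le\alpha_0).\tag{12}$$

Decreasing $r$ and $\alpha_0$, we may assume that:

- $B_r$ is strictly feasible, $\mu>\varepsilon\mu(z^0)$ on $B_r$, and $\ell$ is Lipschitz on $B_r$;
- a predictor step $\alpha\le\alpha_0$ moves a point of $B_r$ by at most $r/4$.

The solution operators of (3) are uniformly bounded on $B_r$. By (11) and $\alpha_1\le N^{-1/2}$, a corrector step in $B_r$ moves the point by $\mathcal O(N^{-1/2})$. So there is a constant $c_2$ such that, if $N$ is large, $\zeta^j\in B_{r/2}$ and $\alpha^{(j)}\le\alpha_0$, then the predicted and corrected points lie in $B_r$ and

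$$\|\zeta^{j+1}-\zeta^j\|\le c_2\big(\alpha^{(j)}+N^{-1/2}\big),\qquad\ell(\zeta^{j+1})\le\ell(\zeta^j)-c_1(\alpha^{(j)})^2+c_2N^{-1/2}.\tag{13}$$

Suppose that $\zeta^0,\dots,\zeta^{k-1}\in B_{r/2}$, where $1\le k\le N^{1/4}$. We show by induction on $j<k$ that $\alpha^{(j)}\le\alpha_0$. If this holds for the earlier steps, then (13) gives $\ell(\zeta^j)\le1+c_2N^{-1/4}$. By (12), for large $N$,

$$F(\zeta^j,\alpha_0)\le1+c_2N^{-1/4}-c_1\alpha_0^2<1-\beta N^{-1/2}.$$

By (11), the step $\alpha_0$ is inadmissible. Therefore $\alpha^{(j)}\le\bar\alpha_p\le\alpha_0$.

Summing the second inequality of (13) and using (11), we get

$$c_1\sum_{j<k}(\alpha^{(j)})^2\le(\beta+c_2k)N^{-1/2}.$$

The Cauchy-Schwarz inequality and the first inequality of (13) now give $\|\zeta^k-\zeta^0\|\le c_3kN^{-1/4}$ for a constant $c_3$. By induction on $k$, the iterates remain in $B_{r/2}$, and the predicted points in $B_r$, as long as $k\le\min\{1,r/(2c_3)\}N^{1/4}$. This proves (ii). □

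Finally, the bound (8) depends on the choice of the NT scaling in the predictor step.

**Proposition 4** *Let $\tau,\beta\in(0,1)$. There is an integer $K=K(\tau)$ such that, for $n=KN$ and all large $N$, there are an SDO problem with $m=1$ and a point $z\in\mathcal N_\infty^-(1-\tau)$ at which the H.K.M. predictor with $P=S^{1/2}$ has an admissible step $\hat\alpha$ with*

$$\bar\alpha_p<\hat\alpha\le20N^{-1/6}.$$

*In particular, $\bar\alpha_p\hat\alpha=\mathcal O(n^{-1/3})$.*

*Proof* At $X=S=\mathrm{diag}(v_i)$, this predictor equation reads

$$\Delta X_{ij}+\tfrac12\Big(\frac{v_i}{v_j}+\frac{v_j}{v_i}\Big)\Delta S_{ij}=-v_i\delta_{ij}.$$

Put $\epsilon=2N^{-1/6}$, $d^2=\frac87(1+\epsilon)$ and

$$V_0=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad D_0=\begin{pmatrix}0&\frac54d\\ \frac54d&1\end{pmatrix},\qquad D_0'=\begin{pmatrix}0&d\\d&1\end{pmatrix}.$$

For large $N$ we have $T=5$ and $|E|\le2$. Apply Lemma 5 with $\omega=1/2$ and take $N$ copies. The direction $\Delta z$ of that lemma satisfies the equation above, so it is the H.K.M. predictor direction.

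Let $\lambda_1\le\lambda_2$ be the eigenvalues of $(V_0+tD_0)(V_0-tD_0')$. Then

$$\lambda_1+\lambda_2=5-t^2\big(1+\tfrac52d^2\big),\qquad\lambda_1\lambda_2=\big(2+t-\tfrac{25}{16}t^2d^2\big)\big(2-t-t^2d^2\big).$$

With $\rho^2=1-t^2$, this gives

$$(\lambda_1-\rho^2)(\lambda_2-\rho^2)=-3\epsilon t^2+\tfrac9{14}(1+\epsilon)t^3+\mathcal O(t^4),\qquad\lambda_2-\rho^2=3+\mathcal O(t),$$

uniformly for small $\epsilon$.

At $t=\epsilon$ we obtain $1-\lambda_1/\rho^2=\frac{11}{14}\epsilon^3+\mathcal O(\epsilon^4)$. Hence $\sqrt N(1-\lambda_1/\rho^2)\to44/7>\beta$, and this step is inadmissible. At $t=5\epsilon$ the product equals $\frac{75}{14}\epsilon^3+\mathcal O(\epsilon^4)>0$. Hence $\lambda_1>\rho^2$, and this step is admissible. It satisfies $\hat\alpha\le2t=20N^{-1/6}$. □

## 6 Concluding remarks

In this paper, we examined the two step-size problems of wide-neighborhood predictor-corrector methods for SDO. The admissible NT predictor steps need not form an interval. For $\beta\le2/3$ and a start in $\mathcal N(\tau,\beta/2)$, the first exit is shorter than the longest admissible step by a factor $\mathcal O(n^{1/4})$, and this order is attained. Algorithm 1 converges to the longest admissible step below a given trial step. The sections at constant duality gap are convex for all problems exactly when $\beta\le2\sqrt2/3$. The range $\beta\le1/3$ used in [7] satisfies both restrictions.

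These results do not change the worst-case bound $\mathcal O(\sqrt nL)$. Theorem 5 does not cover correctors with $\alpha_1$ much larger than $n^{-1/2}$, and we have not determined the sharp counterpart of (8) for the H.K.M. predictor.
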